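\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Reg}{\mathsf{Regret}}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Lexicographic Bandits with Known and Unknown Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lexicographic bandits, in which an action returns $m$ rewards ranked by priority and regret is counted separately for each of them. Square-root guarantees for this problem depend on a trade-off parameter $\lambda$, which limits how much a lower objective can gain from a sacrifice in a higher one. The algorithms that give these guarantees take $\lambda$ as an input and pay a factor $\lambda^{m-1}$ in their worst objective. We determine the correct dependence on $\lambda$ and the price of not knowing it. We regard optimality in the higher objectives as a constraint without a margin, and adapt the exponential Lyapunov method that \citet{sarkar2026} developed for constrained contextual bandits. For $K$ arms, fixed $m$ and large $T$, the following statements hold up to logarithmic factors. If $\lambda$ is known, the minimax regret of the worst objective is $\lambda^{m-3/2}\sqrt{KT}$. If it is unknown, one algorithm achieves $\lambda^{m-1}\sqrt{KT}$ for all $\lambda$, and no algorithm that is optimal at $\lambda=1$ does better. For two objectives, we obtain the entire trade-off between the two regrets. The upper bounds extend to adversarial contexts and general function classes through an online regression oracle.
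\end{abstract}

\section{Introduction}

Many decisions are judged by several criteria that come in a strict order. A treatment should first be effective and then have mild side effects, and an answer should first be correct and then be cheap to produce. Lexicographic bandits model the learning of such decisions \citep{tekin2018,huyuk2021}. The best action maximizes the first mean reward, ties are broken by the second, and so on. The learner must compete with this action in every objective at once.

This benchmark is discontinuous. An undetectably small change in the first objective can change the best action, and with it the target for all the other objectives. \citet{xue2024,xue2025} quantify the effect by a trade-off parameter $\lambda$, and obtain single-objective rates multiplied by $\lambda^{i-1}$ in objective $i$. Their algorithms use $\lambda$ to decide which actions to discard. However, $\lambda$ is a ratio of unknown reward gaps, so it is rarely available. This leaves two questions, which to our knowledge have remained open even without contexts. Can square-root regret, with a polynomial dependence on $\lambda$, be obtained without knowing $\lambda$? And is the factor $\lambda^{m-1}$ necessary?

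In this paper, we answer both questions. Our starting point is the work of \citet{sarkar2026}, who enforce an unknown constraint at every context without a feasibility margin. They accumulate the positive part of the \emph{predicted} violation in a non-decreasing queue, and let the penalty grow exponentially with the queue. Being optimal for the first objective is such a constraint: it never has a margin, and $\lambda$ is its Lagrange multiplier. The obstacle is that its violation depends on the rewards of actions that the learner seldom plays. We overcome this with a new queue increment, which discounts each predicted violation according to how little the relevant action is explored (Lemma~\ref{lem:decision}). Table~\ref{tab:related} compares the resulting bounds with earlier ones.

\paragraph{Contributions.}
Let $d$ be the number of actions or their linear dimension, and let $U$ bound the cumulative squared prediction error. For fixed $m$, we show the following.
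\begin{enumerate}
\item Without knowledge of $\lambda$, every objective has regret $\widetilde O(\lambda^{m-1}\sqrt{dTU})$ (Theorem~\ref{thm:many}).
\item With knowledge of $\lambda$, the factor improves to $\lambda^{m-3/2}$ (Corollary~\ref{cor:known}).
\item With two objectives, the second regret can be held at any level between $\sqrt{dTU}$ and $T$, whatever $\lambda$ is. The first regret adapts to $\lambda$ (Theorem~\ref{thm:two}).
\item For $K$-armed bandits, these bounds hold with $dU=\widetilde O(K)$ (Corollary~\ref{cor:mab}), and all three have matching lower bounds up to logarithmic factors (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work}

\begin{table}[t]
\centering
\small
\caption{Regret of the worst objective for fixed $m$, with logarithmic factors omitted. For linear bandits $\sqrt{dTU}=\widetilde O(d\sqrt T)$. For $K$-armed bandits it can be replaced by $\widetilde O(\sqrt{KT})$.}
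\label{tab:related}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Regret} & \textbf{Uses $\lambda$} & \textbf{Model}\\
\midrule
\citet{tekin2018} & $T^{2/3}$ or more & No & $m=2$, H\"older contexts\\
\citet{huyuk2021} & $T^{2/3}$ (priority-based) & No & $K$ arms\\
\citet{xue2025} & $\lambda^{m-1}d\sqrt T$ & Yes & Linear\\
\midrule
\textbf{This work} & $\lambda^{m-1}\sqrt{dTU}$ & \textbf{No} & Adversarial contexts\\
\textbf{This work} & $\lambda^{m-3/2}\sqrt{dTU}$ & Yes & Adversarial contexts\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Lexicographic bandits.}
\citet{tekin2018} treat two objectives that are H\"older continuous in the context. Their exponent of $T$ is at least $2/3$ and grows with the dimension of the context. \citet{huyuk2021} obtain bounded regret when the optimal values are known in advance. Without such information they obtain $\widetilde O(T^{2/3})$ for a weaker, priority-based regret, which charges an action only in the first objective where it is suboptimal. The parameter $\lambda$ and the factors $\lambda^{i-1}$ appear in \citet{xue2024} for Lipschitz bandits and in \citet{xue2025} for linear bandits. A related problem is that of bandits with cost subsidy, where the benchmark is the cheapest nearly optimal arm and the minimax rate is $K^{1/3}T^{2/3}$ \citep{dsinha2021}. Our lower bounds use the same change-of-measure reasoning as that work and \citet{lattimore2015}, on instances designed to track $\lambda$ and $m$.

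\paragraph{Constraints without a margin.}
\citet{sinha2024} used an exponential Lyapunov function for online convex optimization with adversarial constraints. \citet{sarkar2026} combined it with regression oracles and a queue of predicted costs. Our queue and the way we solve the inequality in Proposition~\ref{prop:decomposition} follow their design. Further recent work treats stochastic constraints without Slater's condition \citep{yu2026} and cancellation-free guarantees with regression oracles \citep{pandit2026}. In these papers a cost is compared with a known threshold. Here the threshold is itself an unknown optimal value.

\paragraph{Regression reductions and scalarization.}
Inverse gap weighting goes back to \citet{abe1999}, and \citet{foster2020} used it to reduce contextual bandits to online regression. We use the log-determinant form due to \citet{foster2020mis}. Replacing a lexicographic order by rapidly decreasing weights is a classical device \citep{sherali1982}. Our task is to learn how rapidly the weights must decrease.

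\section{Problem Formulation}

There are $m\ge2$ objectives and $T$ rounds. In round $t$, an adversary who knows the past reveals a context $x_t$ and a finite action set $\mathcal A_t$. The learner chooses a distribution $\pi_t$ on $\mathcal A_t$, draws $a_t\sim\pi_t$, and observes a reward vector $y_t\in[-1,1]^m$.

\begin{assumption}[Realizability]
\label{ass:real}
There is a function $f^\star$ in a known class $\mathcal F$, with values in $[-1,1]^m$, such that the mean of $y_t$ given the past, $x_t$ and $a_t$ is $f_t(a_t):=f^\star(x_t,a_t)$. The learner knows a subspace $V_t\subseteq\mathbb R^{\mathcal A_t}$ of dimension at most $d$ that contains the constant functions and the coordinates $f_{t,1},\dots,f_{t,m}$.
\end{assumption}

With $K$ actions one can always take $V_t=\mathbb R^K$ and $d=K$. In a linear bandit, $V_t$ consists of the affine functions of the action features.

\subsection{Offline Benchmark}

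Let $a_t^\star$ be an action whose mean vector $f_t(a)$ is lexicographically largest, and define the gap vectors
\[
\Delta_t(a)=f_t(a_t^\star)-f_t(a)\in[-2,2]^m .
\]
The first non-zero coordinate of a gap vector is positive, but later coordinates can be negative.

\begin{definition}[Trade-off parameter, after \citealp{xue2024}]
The trade-off parameter is the smallest $\lambda\ge1$ such that every gap vector $\Delta=\Delta_t(a)$, for $t\le T$ and $a\in\mathcal A_t$, satisfies
\begin{equation}
-\Delta_i\le\lambda\max_{j<i}\Delta_j,\qquad i=2,\dots,m.
\label{eq:lambda}
\end{equation}
\end{definition}

This parameter is finite. Indeed, if the maximum in \eqref{eq:lambda} is zero, then $\Delta_1=\dots=\Delta_{i-1}=0$, and hence $\Delta_i\ge0$. It can nevertheless be arbitrarily large, and it may depend on the realized contexts.

\subsection{Performance Metrics}

The regret in objective $i$ up to round $t$ is
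\[
\Reg_i(t)=\sum_{\tau=1}^t r_{\tau,i},\qquad r_{\tau,i}=\E_{a\sim\pi_\tau}\Delta_{\tau,i}(a),
\]
and we write $\Reg_i=\Reg_i(T)$. Each $r_{\tau,1}$ is non-negative, while the terms with $i\ge2$ can have either sign. By the Azuma--Hoeffding inequality, using the observed rewards instead adds at most $\sqrt{8T\log(m/\delta)}$ to every regret, with probability $1-\delta$. We write $z^+=\max\{z,0\}$.

\subsection{Online Regression Oracle}

Before the action is chosen, an oracle supplies predictions $\hat f_{t,1},\dots,\hat f_{t,m}\in V_t$ with values in $[-1,1]$. It then receives $(x_t,a_t,y_t)$. We assume that a number $U\ge1$ is known such that, with probability at least $1-\delta$,
\begin{equation}
\sum_{t=1}^Te_t\le U,\qquad e_t=\E_{a\sim\pi_t}\|\hat f_t(a)-f_t(a)\|_2^2 .
\label{eq:oracle}
\end{equation}
Such a bound follows from a square-loss regret bound for each coordinate \citep{foster2023}. Exponential weights give $U=O(m\log(m|\mathcal F|/\delta))$ for a finite class. For linear models whose features and parameters lie in the unit ball, the online Newton step of \citet{hazan2007} gives $U=O(md\log T+m\log(m/\delta))$.

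We assume $T\ge dU$, since otherwise the upper bounds below are trivial.

\section{Preliminaries}

This section concerns a single round, so we omit the index $t$.

\subsection{Inverse Gap Weighting ($\IGW$)}

Fix a basis of $V$, and let $\phi(a)$ list the values of the basis functions at $a$. For a distribution $p$, put $H(p)=\sum_ap(a)\phi(a)\phi(a)^\top$. Given predicted scalar rewards $\hat v$ and $\eps>0$, let
\[
\IGW_\eps(\hat v)\in\arg\max_p\big\{\langle\hat v,p\rangle+\eps\log\det H(p)\big\}.
\]
The objective is finite at the uniform distribution, so $H(p)$ is invertible at a maximizer. The \emph{leverage} of an action $b$ is $\ell(b)=\phi(b)^\top H(p)^{-1}\phi(b)$. When $V=\mathbb R^K$, this is the usual inverse gap weighting and $\ell(b)=1/p(b)$. The following facts are standard \citep{foster2020mis}.

\begin{lemma}[$\IGW$ inequality]
\label{lem:igw}
Let $p=\IGW_\eps(\hat v)$, let $\zeta\in V^m$, and put $e=\E_{a\sim p}\|\zeta(a)\|_2^2$. Then every action $b$ satisfies
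\begin{equation}
\ell(b)\ge1,\qquad
\hat v(b)-\langle\hat v,p\rangle+\eps\ell(b)\le\eps d,\qquad
\E_{a\sim p}\|\zeta(b)-\zeta(a)\|_2\le2\sqrt{\ell(b)e}.
\label{eq:igw}
\end{equation}
\end{lemma}

\begin{proof}
The derivative of the objective at $p$ in the direction of the point mass at $b$ is $\hat v(b)-\langle\hat v,p\rangle+\eps(\ell(b)-\dim V)$. It is non-positive, which gives the second claim. By Cauchy--Schwarz, $\xi(b)^2\le\ell(b)\E_{a\sim p}\xi(a)^2$ for all $\xi\in V$. Taking $\xi\equiv1$ gives the first claim. Summing over the coordinates of $\zeta$ gives $\|\zeta(b)\|_2\le\sqrt{\ell(b)e}$. Since $\E_{a\sim p}\|\zeta(a)\|_2\le\sqrt e$, the third claim follows.
\end{proof}

\subsection{Extension of the $\IGW$ Inequality to Ranked Objectives}

For a weight $\beta\ge2$, define the partial weighted sums
\begin{equation}
v_i=\sum_{j\le i}\beta^{1-j}f_j,\qquad
\hat v_i=\sum_{j\le i}\beta^{1-j}\hat f_j,\qquad i=1,\dots,m,
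\label{eq:surrogate}
\end{equation}
and let $p=\IGW_\eps(\hat v_m)$. If $\beta$ is large enough, the benchmark maximizes all of $v_1,\dots,v_m$ together. We treat this as a constraint on the learner. The true and predicted violations witnessed by an action $b$ are
\[
g(b)=\E_{a\sim p}\max_{i\le m}\big(v_i(b)-v_i(a)\big)^+,\qquad
\hat g(b)=\E_{a\sim p}\max_{i\le m}\big(\hat v_i(b)-\hat v_i(a)\big)^+ .
\]
The quantity that we will accumulate is
\begin{equation}
u=\max_b\ \min\left\{\frac{\hat g(b)^2}{\ell(b)},\ \eps\,\hat g(b)\right\}.
\label{eq:increment}
\end{equation}
The first term in the minimum is, up to a constant, the squared error that the oracle must have made if the predicted violation is spurious. The second is the scaled size of the violation if it is real. The next lemma shows that $u$ can be charged to one of these two sources, and that it also controls the true violation.

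\begin{lemma}
\label{lem:decision}
Let $e=\E_{a\sim p}\|f(a)-\hat f(a)\|_2^2$ and $N=\eps d+3e/\eps$. Then $0\le u\le16$, and the following hold.
\begin{enumerate}
\item[(a)] Every action $b$ satisfies $v_m(b)-\langle v_m,p\rangle+\frac\eps2\ell(b)\le N$.
\item[(b)] $u\le24e+2\eps\max_bg(b)$.
\item[(c)] If an action $b$ and a number $\kappa\ge1$ satisfy $\langle v_m,p\rangle-v_m(b)\le\kappa g(b)$, then
\[
g(b)\le\eps d+\frac\kappa\eps\,(16u+99e).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\hat g(b)\le2\sum_j\beta^{1-j}\le4$ and $\ell(b)\ge1$, so $u\le16$. The weights in \eqref{eq:surrogate} have squared Euclidean norm at most $4/3$. Applying \eqref{eq:igw} with $\zeta=f-\hat f$ therefore gives
\begin{equation}
\E_{a\sim p}\max_{i\le m}\big|(v_i-\hat v_i)(b)-(v_i-\hat v_i)(a)\big|\le\sqrt{6\ell(b)e}.
\label{eq:error}
\end{equation}
In particular, $(g(b)-\hat g(b))^2\le6\ell(b)e$.

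(a) By \eqref{eq:igw} and \eqref{eq:error}, $v_m(b)-\langle v_m,p\rangle\le\eps d-\eps\ell(b)+\sqrt{6\ell(b)e}$. The last term is at most $\frac\eps2\ell(b)+3e/\eps$ by the AM-GM inequality.

(b) Let $b$ attain the maximum in \eqref{eq:increment}. If $\hat g(b)\le2g(b)$, then $u\le2\eps g(b)$. Otherwise $\hat g(b)\le2(\hat g(b)-g(b))$, and so $u\le\hat g(b)^2/\ell(b)\le24e$.

(c) We first show that
\begin{equation}
\min\{g(b)^2/\ell(b),\ \eps g(b)\}\le4u+24e.
\label{eq:reverse}
\end{equation}
If $g(b)\le2\hat g(b)$, the left side is at most $4u$. Otherwise $g(b)\le2(g(b)-\hat g(b))$, and it is at most $24e$.

The claim is immediate if $g(b)\le N$. If $g(b)>N$, part (a) gives $\frac\eps2\ell(b)\le N+\kappa g(b)\le2\kappa g(b)$. The left side of \eqref{eq:reverse} is then at least $\eps g(b)/(4\kappa)$, and the claim follows.
\end{proof}

\subsection{Gap Vectors under Geometric Weights}

We also need to recover the individual gaps from the weighted sums, even when $\beta$ is too small. The next lemma shows that the ratio $\lambda/\beta$ is lost only once for every \emph{two} objectives. This is what determines the exponents in our bounds.

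\begin{lemma}
\label{lem:gaps}
Let $\Delta$ satisfy \eqref{eq:lambda} and $\Delta_1\ge0$, and let $\beta\ge2$. Put
\[
z_j=\beta^{1-j}\Delta_j,\qquad s_i=\sum_{j\le i}z_j,\qquad
\bar s=\max_{1\le i\le m}s_i,\qquad \rho=\max\{1,\lambda/\beta\}.
\]
\begin{enumerate}
\item[(a)] We have $z_i\le2^m\rho^{\fl{(i-1)/2}}\,\bar s$ for all $i$, and $-s_m\le2^m\rho^{\fl{m/2}}\,\bar s$.
\item[(b)] If $\beta\ge4\lambda$, then $s_i\ge\frac12\sum_{j\le i}z_j^+$ for all $i$. In particular, $s_i\ge0$ and $\bar s\le2s_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition \eqref{eq:lambda} gives
\begin{equation}
(-z_i)^+\le\frac\lambda\beta\max_{j<i}\beta^{j-i+1}z_j^+,\qquad i\ge2.
\label{eq:scaled}
\end{equation}

(a) Let $s_0=0$ and $D_i=\max_{0\le j\le i}(\bar s-s_j)$. This sequence is non-decreasing, and $D_0=D_1=\bar s\ge0$ because $s_1\ge0$. Also $z_j=s_j-s_{j-1}\le D_{j-1}$. For $i\ge2$, \eqref{eq:scaled} then gives $-z_i\le\rho D_{i-2}$. Since $\bar s-s_i=(\bar s-s_{i-1})-z_i$, we obtain
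\[
D_i\le D_{i-1}+\rho D_{i-2}.
\]
By induction, $D_i\le2^i\rho^{\fl{i/2}}\bar s$. The claims follow from $z_i\le D_{i-1}$ and $-s_m\le D_m$.

(b) Bound the maximum in \eqref{eq:scaled} by a sum. This yields
\[
\sum_{k\le i}(-z_k)^+\le\frac14\sum_{j<i}z_j^+\sum_{k>j}\beta^{j-k+1}\le\frac12\sum_{j\le i}z_j^+,
\]
which is the first claim. The last one follows from $\bar s\le\sum_{j\le m}z_j^+$.
\end{proof}

For $\Delta=\Delta(a)$ we have $s_i=v_i(a^\star)-v_i(a)$. Averaging over $a\sim p$ gives
\begin{equation}
\E_{a\sim p}\,\bar s=g(a^\star),\qquad \E_{a\sim p}\,s_m=v_m(a^\star)-\langle v_m,p\rangle.
\label{eq:average}
\end{equation}

\section{Algorithm Design and Analysis}

A weight that is too small lets the lower objectives override the higher ones. A weight that is too large lets estimation errors in the higher objectives swamp the lower ones. Algorithm~\ref{alg:main} starts with a small weight and raises it as predicted violations accumulate.

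\paragraph{Comparison with \citet{sarkar2026}.}
Suppose that $m=2$ and that the value $f_{t,1}(a_t^\star)$ were announced in each round. The shortfall in the first objective would then be an observable cost, and their theorem would give $\widetilde O(\sqrt T)$ regret in both objectives for every $\lambda$. Their argument works because the cost of a distribution is estimated from samples of that same distribution. In our problem, a violation is witnessed by another action, which may have very small probability. Theorem~\ref{thm:lower} shows that this changes the achievable rates. It is also the reason for the leverage in \eqref{eq:increment}.

\subsection{Construction of the Surrogate Rewards}

Let $u_t$ be the quantity \eqref{eq:increment} in round $t$. Starting from $Q(0)=0$ and an initial weight $\beta_1\ge2$, we set
\begin{equation}
Q(t)=Q(t-1)+u_t,\qquad
\beta_t=\beta_1\sqrt{\Phi(Q(t-1))},\qquad
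\Phi(q)=e^{q/(50U)}.
\label{eq:queue}
\end{equation}
The surrogate reward of round $t$ is $\hat v_m$ from \eqref{eq:surrogate}, with $\beta=\beta_t$. Both $Q(t)$ and $\beta_t$ are non-decreasing, and
\begin{equation}
Q(T)=100U\log(\beta_{T+1}/\beta_1).
\label{eq:log}
\end{equation}

\begin{algorithm}[t]
\caption{Lexicographic Bandits with a Regression Oracle}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Horizon $T$, error bound $U$, initial weight $\beta_1\ge2$, and a rule for $\eps_t$.}
Set $Q(0)=0$\;
\For{$t=1,\dots,T$}{
Observe $x_t$ and obtain the predictions $\hat f_t$\;
Compute $\beta_t$ from \eqref{eq:queue} and $\hat v_1,\dots,\hat v_m$ from \eqref{eq:surrogate}\;
Play $a_t\sim\pi_t=\IGW_{\eps_t}(\hat v_m)$ and pass $(x_t,a_t,y_t)$ to the oracle\;
Compute $u_t$ from \eqref{eq:increment} and set $Q(t)=Q(t-1)+u_t$\;
}
\end{algorithm}

\paragraph{Computation.}
A round needs one oracle update and one concave maximization over the simplex. Once the leverages are known, $u_t$ is computed in $O(m|\mathcal A_t|^2)$ operations.

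From now on we work on the event \eqref{eq:oracle}. All arguments on this event are deterministic, so they apply with the realized value of $\lambda$. Quantities from Lemma~\ref{lem:decision} refer to the round under discussion.

\subsection{Analysis: The Regret Decomposition Inequality}

We first show that the weight never grows far beyond what is needed.

\begin{proposition}
\label{prop:weight}
If $\eps_t\le\sqrt{U/(dT)}$ for all $t$, then $\beta_{T+1}\le2\max\{\beta_1,4\lambda\}$.
\end{proposition}

\begin{proof}
Consider a round with $\beta_t\ge4\lambda$. By Lemma~\ref{lem:gaps}(b), $a_t^\star$ maximizes every $v_i$, so $\max_bg(b)=g(a_t^\star)$. The same lemma, \eqref{eq:average} and Lemma~\ref{lem:decision}(a) give $g(a_t^\star)\le2N$. By Lemma~\ref{lem:decision}(b),
\[
u_t\le24e_t+4\eps_tN=36e_t+4\eps_t^2d.
\]
Thus all such rounds together add at most $40U$ to the queue. If $\beta_1<4\lambda$, the round in which the weight crosses $4\lambda$ adds at most $16\le16U$. Hence $\beta_{T+1}\le e^{0.56}\max\{\beta_1,4\lambda\}$, and $e^{0.56}<2$.
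\end{proof}

With two objectives more is true. A real violation of the first objective occurs only when it buys a gain in the second, and this gain can pay for the larger weight. The following inequality makes this precise.

\begin{proposition}[Regret Decomposition Inequality]
\label{prop:decomposition}
Let $m=2$ and $\sqrt{dTU}\le B\le T$. Choose
\begin{equation}
\beta_1=\frac{2B}{\sqrt{dTU}},\qquad \eps_t=\frac{B}{dT\beta_t}.
\label{eq:parameters}
\end{equation}
Then, for every $t\le T$,
\begin{equation}
\Reg_2(t)+100B\sum_{\tau=1}^t\Phi'(Q(\tau-1))\,u_\tau\le2B+72B\,\Phi(Q(t)).
\label{eq:decomposition}
\end{equation}
\end{proposition}

\begin{proof}
Fix a round $\tau$. For every action $b$, bounding the maximum in the definition of $g$ by a sum gives
\[
g(b)\le\big(\max_av_1(a)-\langle v_1,\pi_\tau\rangle\big)+\big(\max_av_2(a)-\langle v_2,\pi_\tau\rangle\big)\le r_{\tau,1}+N,
\]
where we used $v_1=f_{\tau,1}$ and Lemma~\ref{lem:decision}(a). Part (b) of that lemma, and part (a) with $b=a_\tau^\star$, now give
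\[
\frac{u_\tau}{2\eps_\tau}\le\frac{12e_\tau}{\eps_\tau}+r_{\tau,1}+N,
\qquad
r_{\tau,1}+\frac{r_{\tau,2}}{\beta_\tau}\le N.
\]
Adding these inequalities cancels $r_{\tau,1}$. After multiplying by $\beta_\tau$, we get
\[
r_{\tau,2}+\frac{\beta_\tau}{2\eps_\tau}u_\tau\le2\beta_\tau\eps_\tau d+\frac{18\beta_\tau}{\eps_\tau}e_\tau.
\]
By \eqref{eq:queue} and \eqref{eq:parameters}, $\beta_\tau\eps_\tau=B/(dT)$ and
\[
\frac{\beta_\tau}{\eps_\tau}=\frac{4B}{U}\Phi(Q(\tau-1))=200B\,\Phi'(Q(\tau-1)).
\]
Now sum over $\tau\le t$. In the last term, use $\Phi(Q(\tau-1))\le\Phi(Q(t))$ and \eqref{eq:oracle}.
\end{proof}

\subsection{Main Results}

Our first result covers any number of objectives and does not use $\lambda$. Define
\[
\alpha_i=\fl{m/2}+\fl{(i-1)/2},\qquad\text{so that}\qquad i-1\le\alpha_i\le\alpha_m=m-1.
\]

\begin{theorem}[Unknown trade-off]
\label{thm:many}
Run Algorithm~\ref{alg:main} with $\beta_1=2$ and $\eps_t=\eps=\sqrt{U/(dT)}$. With probability at least $1-\delta$, every objective $i$ satisfies
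\[
\Reg_i\le\sum_{t=1}^T\E_{a\sim\pi_t}\Delta_{t,i}(a)^+
\le1700\cdot4^m(8\lambda)^{\alpha_i}\log(4\lambda)\sqrt{dTU}.
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:weight} and \eqref{eq:log} give $\beta_t\le8\lambda$ and $Q(T)\le100U\log(4\lambda)$. In particular, $\rho_t:=\max\{1,\lambda/\beta_t\}\le8\lambda/\beta_t$.

By Lemma~\ref{lem:gaps}(a) and \eqref{eq:average}, Lemma~\ref{lem:decision}(c) applies to $b=a_t^\star$ with $\kappa=2^m\rho_t^{\fl{m/2}}$. Combining it with the bound on $z_i$ in Lemma~\ref{lem:gaps}(a), we obtain
\[
\E_{a\sim\pi_t}\Delta_{t,i}(a)^+
\le2^m\beta_t^{i-1}\rho_t^{\fl{(i-1)/2}}g(a_t^\star)
\le4^m\beta_t^{i-1}\rho_t^{\alpha_i}\Big(\eps d+\frac{16u_t+99e_t}{\eps}\Big).
\]
Since $\alpha_i\ge i-1$, we have $\beta_t^{i-1}\rho_t^{\alpha_i}\le(\beta_t\rho_t)^{\alpha_i}\le(8\lambda)^{\alpha_i}$. The terms in parentheses sum to at most $(100+1600\log(4\lambda))\sqrt{dTU}$, and $\log(4\lambda)\ge1$.
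\end{proof}

For two objectives, solving \eqref{eq:decomposition} gives a bound on the second regret that does not depend on $\lambda$. The algorithm again does not use $\lambda$.

\begin{theorem}[Two objectives]
\label{thm:two}
Let $m=2$ and $\sqrt{dTU}\le B\le T$, and run Algorithm~\ref{alg:main} with \eqref{eq:parameters}. Put
\[
\bar\lambda=\min\Big\{\lambda,\sqrt{B/(dU)}\Big\},\qquad \chi=\bar\lambda\sqrt{dTU}/B.
\]
With probability at least $1-\delta$, we have $\Reg_2(t)\le74B$ for all $t\le T$, and
\[
\Reg_1=O\big((1+\chi)\log(2+\chi)\sqrt{dTU}\big)
=\widetilde O\Big(\sqrt{dTU}+\min\Big\{\frac{\lambda\,dTU}{B},\ T\sqrt{\frac{dU}{B}}\Big\}\Big).
\]
\end{theorem}

For example, $B=\sqrt{dTU}$ gives regrets $\widetilde O(\lambda\sqrt{dTU})$ and $O(\sqrt{dTU})$. The choice $B=(dU)^{1/3}T^{2/3}$ bounds both regrets by $\widetilde O(B)$, however large $\lambda$ is.

\begin{proof}
We have $u_\tau/(50U)\le0.32$, and $e^y-1\le\frac54y$ on $[0,0.32]$. Therefore
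\[
\Phi(Q(\tau))-\Phi(Q(\tau-1))\le\tfrac54\Phi'(Q(\tau-1))\,u_\tau.
\]
The second term on the left of \eqref{eq:decomposition} is thus at least $80B(\Phi(Q(t))-1)$. Rearranging,
\begin{equation}
\Reg_2(t)+8B\,\Phi(Q(t))\le82B.
\label{eq:solved}
\end{equation}
Since $\Phi(Q(t))\ge1$, this proves the first claim.

Next we bound the weight. As $\Reg_2\ge-2T$ and $B\le T$, \eqref{eq:solved} gives $\Phi(Q(T))\le11T/B$, and hence $\beta_{T+1}\le8\sqrt{B/(dU)}$. Since $\eps_t\le\eps_1=\frac12\sqrt{U/(dT)}$, Proposition~\ref{prop:weight} gives $\beta_{T+1}\le2\beta_1+8\lambda$. Combining the two bounds and using $\bar\lambda=\chi\beta_1/2$, we get
\[
\beta_{T+1}\le2\beta_1+8\bar\lambda=(2+4\chi)\beta_1,\qquad Q(T)\le100U\log(2+4\chi).
\]

It remains to bound $\Reg_1$. Call round $t$ \emph{small} if $\bar\lambda<\lambda$ and $r_{t,1}<2/\bar\lambda$. Small rounds exist only if $\bar\lambda^2=B/(dU)$, and then they contribute at most $2T/\bar\lambda=2\chi\sqrt{dTU}$.

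In any other round, $-r_{t,2}\le\min\{\lambda r_{t,1},2\}\le\bar\lambda r_{t,1}$. Since $0\le r_{t,1}\le g(a_t^\star)$, it follows that
\[
\langle v_2,\pi_t\rangle-v_2(a_t^\star)=-r_{t,1}-\frac{r_{t,2}}{\beta_t}\le\frac{\bar\lambda}{\beta_t}\,g(a_t^\star).
\]
So Lemma~\ref{lem:decision}(c) applies with $\kappa=1+\bar\lambda/\beta_t$, for which
\[
\frac{\kappa}{\eps_t}=\frac{\beta_t+\bar\lambda}{\beta_1\eps_1}\le(4+9\chi)\sqrt{dT/U}.
\]
Summing over all rounds gives
\[
\Reg_1\le\Big(\tfrac12+2\chi+(4+9\chi)\big(1600\log(2+4\chi)+99\big)\Big)\sqrt{dTU}.\qedhere
\]
\end{proof}

When $\lambda$ is known, the first $m-1$ objectives can be merged into one. Theorem~\ref{thm:two} then improves on the factor $\lambda^{m-1}$.

\begin{corollary}[Known trade-off]
\label{cor:known}
Suppose that the trade-off parameter is known to be at most $\lambda$. Let $\Lambda=4\lambda$ and $\theta\in[1,\Lambda]$. There is an algorithm for which, with probability at least $1-\delta$,
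\[
\Reg_m=O\Big(\frac{\Lambda^{m-1}}{\theta}\sqrt{dTU}\Big),\qquad
\Reg_i=O\big(\Lambda^{i-1}\theta\log(2\theta)\sqrt{dTU}\big)\quad(i<m).
\]
In particular, $\theta=\sqrt\Lambda$ gives $\max_i\Reg_i=O(\Lambda^{m-3/2}\log\Lambda\,\sqrt{dTU})$.
\end{corollary}

The choice $\theta=1$ recovers the factors $\lambda^{i-1}$ of \citet{xue2025} for fixed $m$.

\begin{proof}
Define two objectives $F_1=\frac12\sum_{j<m}\Lambda^{1-j}f_j$ and $F_2=f_m$, and combine the predictions in the same way. These functions lie in $V_t$, take values in $[-1,1]$, and satisfy \eqref{eq:oracle} with the same $U$. For an action $a$, put $\Gamma(a)=F_1(a^\star)-F_1(a)$. Lemma~\ref{lem:gaps}(b) with $\beta=\Lambda$ gives
\begin{equation}
\Delta_i(a)^+\le4\Lambda^{i-1}\Gamma(a),\qquad i<m.
\label{eq:merge}
\end{equation}
Hence $\Gamma(a)\ge0$, and \eqref{eq:lambda} gives $-\Delta_m(a)\le\Lambda^{m-1}\Gamma(a)$. Thus $a^\star$ is lexicographically optimal for $(F_1,F_2)$, and this pair has trade-off parameter at most $\Lambda^{m-1}$.

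Apply Theorem~\ref{thm:two} to the pair with $B=\min\{T,\Lambda^{m-1}\sqrt{dTU}/\theta\}$. If $B<T$, then $\chi\le\theta$. If $B=T$, then $\chi\le\sqrt{T/B}=1$. The bound on $\Reg_m$ is immediate, and the other bounds follow from \eqref{eq:merge}.
\end{proof}

For an unstructured $K$-armed bandit, a regression oracle has $U=\widetilde O(K)$, which loses a factor $\sqrt K$. Using pull counts avoids this loss.

\begin{corollary}[$K$-armed bandits]
\label{cor:mab}
For stochastic $K$-armed bandits without contexts, the bounds of Theorems~\ref{thm:many} and~\ref{thm:two} and Corollary~\ref{cor:known} can be achieved with $d=2K(2+\log T)$ and $U=2m\log(2mKT/\delta)$.
\end{corollary}

\begin{proof}
Let $\hat f_t(b)$ be the empirical mean of arm $b$ before round $t$, or zero if it has not been pulled. Let $n_t(b)$ be the larger of $1$ and its number of pulls. By Hoeffding's inequality and a union bound, with probability $1-\delta$ we have $\|\hat f_t(b)-f(b)\|_2^2\le U/n_t(b)$ for all $t$ and $b$.

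In Algorithm~\ref{alg:main}, let $\pi_t$ be the point mass at $a_t\in\arg\max_b\{\hat v_m(b)+\eps_tT/n_t(b)\}$, and redefine
\[
\ell(b)=\frac{T}{n_t(b)}+\frac{T}{n_t(a_t)},\qquad e_t=\frac UT,\qquad d_t=\frac{2T}{n_t(a_t)}.
\]
The three inequalities \eqref{eq:igw} then hold for $\zeta=f-\hat f_t$, with $d_t$ in place of $d$. The first holds because $n_t\le T$, the second by the choice of $a_t$, and the third by the triangle inequality. Lemma~\ref{lem:decision} uses nothing else about $p$, $\ell$ and $e$.

Moreover, $\sum_te_t\le U$ and $\sum_td_t\le2KT(2+\log T)=dT$. In the later proofs, $d_t$ enters only through the sums of $\eps_td_t$, $\eps_t^2d_t$ and $\beta_t\eps_td_t$. In each case the coefficient of $d_t$ is bounded by a constant before summing, so the same bounds hold.
\end{proof}

\section{Lower Bounds}

The lower bounds need no contexts. We consider $K=k+1\ge2$ arms whose rewards have independent coordinates in $\{-1,1\}$. An instance is called a \emph{$\lambda$-instance} if its trade-off parameter is at most $\lambda$.

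\begin{lemma}
\label{lem:testing}
Let $c\in\mathbb R^m$ have $c_1=1$, put $M=\|c\|_\infty$, and suppose that $c_j=-M$ for some $j$. Let
\[
kM^2\le B\le M\sqrt{kT}/14,\qquad \eta=\frac{kM}{24B}.
\]
In the instance $\nu_0$, arm $0$ has mean zero and arms $1,\dots,k$ have mean $\eta(-1,c_2,\dots,c_m)$. For $b\ge1$, the instance $\nu_b$ differs from $\nu_0$ only in that arm $b$ has mean $\eta c$. If an algorithm has $\E\Reg_j\le B$ on $\nu_0$, then on some $\nu_b$ it has
\[
\E\Reg_i\ge\frac{c_iMkT}{96B}\qquad\text{for every $i$ with $c_i>0$}.
\]
\end{lemma}

\begin{proof}
The means are valid because $\eta M\le1/24$. Let $P_b$ be the law of the interaction with $\nu_b$. Let $n_b$ count the pulls of arm $b$, and put $n=n_1+\dots+n_k$.

Arm $0$ is optimal in $\nu_0$, and every other arm has gap $\eta M$ in objective $j$. Hence $\E_0n\le B/(\eta M)$, and Markov's inequality gives
\[
P_0(n>T/2)\le\frac{48B^2}{kM^2T}\le\frac14.
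\]
Choose $b\ge1$ with $\E_0n_b\le B/(k\eta M)$. The chain rule for relative entropy gives
\[
\mathrm{KL}(P_0\|P_b)=\E_0n_b\cdot\eta\log\frac{1+\eta}{1-\eta}\le\frac{3\eta B}{kM}=\frac18.
\]
By Pinsker's inequality, $P_b(n\le T/2)\ge1/2$.

In $\nu_b$, arm $b$ is optimal, arm $0$ has gap vector $\eta c$, and the remaining arms have gap vector $(2\eta,0,\dots,0)$. So if $c_i>0$, the expected regret in objective $i$ is at least $c_i\eta\,\E_b(T-n)\ge c_i\eta T/4$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $m\ge2$ and $\lambda\ge1$. Every algorithm satisfies the following.
\begin{enumerate}
\item[(a)] If $T\ge196k\lambda^{2m}$, then on some $\lambda$-instance,
\[
\max_i\E\Reg_i\ge\tfrac1{14}\lambda^{m-3/2}\sqrt{kT}.
\]
\item[(b)] Suppose that $\max_i\E\Reg_i\le G\sqrt{kT}$ on all $1$-instances, where $G\ge1$. If $\lambda\ge14G$ and $T\ge k\lambda^{2m}$, then on some $\lambda$-instance,
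\[
\E\Reg_i\ge\frac{\lambda^{\alpha_i}\sqrt{kT}}{96G}\qquad\text{for every odd }i.
\]
For the largest odd $i\le m$, the exponent is $\alpha_i=m-1$.
\item[(c)] Let $m=2$ and $\sqrt{kT}\le B\le T$. If $\E\Reg_2\le B$ on all $1$-instances, then on some $\lambda$-instance,
\[
\E\Reg_1=\Omega\Big(\sqrt{kT}+\min\Big\{\frac{\lambda kT}{B},\ T\sqrt{\frac kB}\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:testing} with three choices of $c$. The trade-off parameter of $\nu_0$ is determined by the vector $(1,-c_2,\dots,-c_m)$, and that of $\nu_b$ by $(1,c_2,\dots,c_m)$.

(a) Take $c_i=(-1)^{m-i+1}\lambda^{i-1}$ for $i\ge2$. In both vectors, each negative entry directly follows a positive entry that is $\lambda$ times smaller in magnitude. So all the instances are $\lambda$-instances. We have $j=m$, $M=\lambda^{m-1}$ and $c_{m-1}=\lambda^{m-2}$. The value $B=\lambda^{m-3/2}\sqrt{kT}/14$ satisfies the conditions of the lemma. Either $\E\Reg_m>B$ on $\nu_0$, or $\E\Reg_{m-1}\ge\lambda^{2m-3}kT/(96B)\ge B$ on some $\nu_b$.

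(b) Take $c_i=(-1)^{i-1}\lambda^{\fl{i/2}}$. The two vectors are
\[
(1,\lambda,-\lambda,\lambda^2,-\lambda^2,\dots)\qquad\text{and}\qquad(1,-\lambda,\lambda,-\lambda^2,\lambda^2,\dots).
\]
Thus $\nu_0$ is a $1$-instance and each $\nu_b$ is a $\lambda$-instance. The lemma applies with $j=2\fl{m/2}$, $M=\lambda^{\fl{m/2}}$ and $B=G\sqrt{kT}$. For odd $i$ we have $c_iM=\lambda^{\alpha_i}$, which gives the claim.

(c) The classical lower bound $\Omega(\sqrt{kT})$ for a single objective \citep{auer2002} applies on $1$-instances, by setting all means of the second objective to zero. Put $M=\min\{\lambda,\sqrt{B/k}\}\ge1$, so that the second term of the claim equals $MkT/B$. If $B>M\sqrt{kT}/14$, this term is at most $14\sqrt{kT}$, and the classical bound suffices. Otherwise the lemma applies with $c=(1,-M)$. Here $\nu_0$ is a $1$-instance and each $\nu_b$ is a $\lambda$-instance, and we get $\E\Reg_1\ge MkT/(96B)$. The larger of the two lower bounds gives the claim.
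\end{proof}

Taking $\delta=1/T$ in Corollary~\ref{cor:mab} gives upper bounds in expectation. For fixed $m$ and up to logarithmic factors, parts (a), (b) and (c) then match Corollary~\ref{cor:known}, Theorem~\ref{thm:many} and Theorem~\ref{thm:two}, respectively. Part (b) with $i=1$ also shows that the factors $1,\lambda,\dots,\lambda^{m-1}$ cannot all be retained when $\lambda$ is unknown: the first objective must already pay $\lambda^{\fl{m/2}}$.

\section{Conclusion}

We showed that lexicographic bandits can be learned without knowing the trade-off parameter, by letting a queue of predicted violations set the weights of the objectives. The optimal factor for the worst objective is $\lambda^{m-3/2}$ when $\lambda$ is known and $\lambda^{m-1}$ when it is not, so adaptation costs a factor $\sqrt\lambda$. For two objectives, the same algorithm attains the whole trade-off between the regrets. These statements are tight up to logarithms and constants exponential in $m$. When $\lambda$ is unknown and $m\ge3$, our individual exponents $\alpha_i$ are proved optimal for odd $i$, and we leave the even case open.

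\end{document}
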